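# Generic identifiability of saturated partial-mastery cognitive diagnostic models with an unrestricted mastery distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial-mastery cognitive diagnostic models (PM-CDMs) explain $J$ binary responses by $K$ continuous mastery scores. The available identifiability theory is local. It assumes a Gaussian copula for the scores, a known $Q$-matrix, and several pure items per attribute.

We remove these assumptions for the saturated (PM-GDINA) model. Suppose that the item parameters and mastery moments are generic, and that every attribute is required by at least $N_K=K\log_2K+O(K\log\log K)$ items. Then, among PM-CDMs of no larger model dimension, the response distribution determines $K$, $Q$ and the item parameters, up to relabeling and an affine change of each mastery scale. For dense, well-spread $Q$-matrices, a total test length of $K\log_2K+CK\log\log K$ suffices, where $C$ depends on the density. This threshold is sharp: below $K\log_2K-CK\log\log K$, generically, every small change of the item parameters can be offset by a change of the mastery distribution. We also show that the Jacobian rank used in the existing proof is unattainable, and that the Gaussian copula model is globally identifiable when $Q$ is known and each attribute has four increasing pure items.

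## 1 Introduction

Cognitive diagnostic models (CDMs) describe test responses through interpretable attributes, which a $Q$-matrix links to the items. Classical CDMs treat each attribute as present or absent. The partial-mastery models of Shang, Erosheva and Xu (2021) give each attribute a score in $[0,1]$ and model the scores by a Gaussian copula.

The copula is a modeling convenience, and the $Q$-matrix usually comes from expert judgment. It therefore matters whether the responses alone determine the attributes.

For binary attributes this question is well studied. Allman, Matias and Rhodes (2009) and Xu (2017) identify item parameters without a parametric model for the class proportions. Gu and Xu (2021) also identify $Q$. Lee and Gu (2025) and Lin and Xu (2026) give conditions that need no pure items. These arguments rely on the latent space being finite.

For continuous traits the outlook is less favorable. Cui and Xu (2026) consider binary item response models with a linear predictor, an increasing analytic link and an unrestricted latent distribution. They show that exact identifiability fails almost everywhere, at every test length.

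Wu, Martinková and Erosheva (2026) began the study of identifiability for PM-CDMs. They state generic finite-to-one identifiability under the Gaussian copula, for a known $Q$ containing two identity matrices and a further pure item. They ask for one-to-one results and for conditions that avoid these pure items. Their proof passes through a model in which the latent class probabilities are freed from the copula.

That copula-free model is the subject of this paper. We show that it has an affine symmetry, which rules out the Jacobian rank reported by Wu et al. We then show that, for generic saturated items and sufficiently long tests, this symmetry and relabeling are the only ambiguities in $K$, $Q$ and the item parameters, among models of no larger dimension. No pure item is needed, and columns of $Q$ may even coincide. For well-spread $Q$-matrices we locate the critical test length at $K\log_2K$.

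Section 2 formulates the model, and Section 3 sets up the identifiability problem. Section 4 states and proves the main results. Section 5 applies them to the Gaussian copula and considers real $Q$-matrices. Section 6 discusses limitations.

## 2 Model Formulation

### 2.1 Cognitive Diagnostic Models

Let $Q$ be a $J\times K$ binary matrix with no zero column. Its $j$th row is $q_j$, and $A_j=\{k:q_{jk}=1\}$ is the set of attributes required by item $j$. The item is *pure* if $|A_j|=1$.

A subject with profile $\alpha\in\{0,1\}^K$ answers item $j$ correctly with probability $\theta_{j,\alpha}$, which depends only on the coordinates of $\alpha$ in $A_j$. The saturated, or GDINA, model (de la Torre, 2011) imposes no other equalities. Monotonicity is used only in Section 5.

### 2.2 Partial-Mastery Cognitive Diagnostic Models

In a PM-CDM the subject has a score vector $d\in[0,1]^K$ with distribution $G$, and

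$$
\theta_j(d)=\sum_\alpha\theta_{j,\alpha}\prod_k d_k^{\alpha_k}(1-d_k)^{1-\alpha_k},\qquad
P(Y=y)=\int\prod_j\theta_j(d)^{y_j}\{1-\theta_j(d)\}^{1-y_j}\,dG(d).
$$

We leave $G$ unrestricted.

For $a\in\mathbb N^K$, let $\mathcal P_a$ be the space of polynomials of degree at most $a_k$ in each $d_k$, and put $V^c=\mathcal P_{(c,\dots,c)}$. A product of spaces means the span of the products, so $\mathcal P_a\mathcal P_{a'}=\mathcal P_{a+a'}$.

The item parameters $\Theta$ are equivalent to the coefficients of the polynomials $\theta_j\in\mathcal P_{q_j}$. For a set $S$ of items, put $n(S)=\sum_{j\in S}q_j$, and write $n$ for this sum over the whole test. Logarithms are to base 2.

## 3 Preliminaries

### 3.1 Notions of Identifiability

The response distribution depends on $G$ only through the functional $\ell=E_G$ on $\mathcal P_n$, that is, through the moments $\ell(d^a)$ with $0\ne a\le n$. It is given by a polynomial map $\phi_Q(\Theta,\ell)$ with rational coefficients.

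Let $\dim Q$ be the generic rank of the Jacobian of $\phi_Q$. This is the model dimension, or effective number of parameters.

**Definition 1.** A parameter $(\Theta,\ell)$ is *generic* if its coefficients and moments are algebraically independent over $\mathbb Q$.

The parameter space has nonempty interior, and its non-generic points form a Lebesgue null set.

**Definition 2.** The model with matrix $Q$ is *distribution-free identifiable* if the following holds at every generic parameter. Let $(Q',\Theta',G')$ be any PM-CDM, with any number $K'$ of attributes, that has the same response distribution and satisfies $\dim Q'\le\dim Q$. Then $K'=K$ and, after relabeling the attributes, $Q'=Q$ and

$$
\theta'_j(d)=\theta_j(a_1d_1+c_1,\dots,a_Kd_K+c_K)\quad\text{for all }j, \tag{3.1}
$$

for some constants $a_k\ne0$ and $c_k$.

The competing parameter need not be generic, and $Q'$ need not satisfy any design condition. The case $Q'=Q$ is the usual problem with known $Q$. Some restriction on competitors is unavoidable, since $Q'=I_J$ reproduces every response distribution.

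### 3.2 The Marginal $T$-Matrix and Its Relations

Let $\mathcal A_S$ be the space of polynomials in $x_j$, $j\in S$, of degree at most one in each variable. Write $f(\theta)$ for the polynomial in $d$ obtained by substituting $x_j=\theta_j(d)$. Conditional independence gives

$$
\mathsf T(f):=E f(Y)=\ell\big(f(\theta)\big).
$$

The functional $\mathsf T$ is equivalent to the response distribution. It is a coordinate-free form of the $T$-matrix equations of Xu (2017).

Put $U_S=\{f(\theta):f\in\mathcal A_S\}$. Let $h(S)$ be the largest possible dimension of $U_S$, which is attained at generic $\Theta$. Since $U_S\subseteq V^{|S|}$ and $U_S=U_{S\setminus j}+\theta_jU_{S\setminus j}$ for $j\in S$,

$$
h(S)\le(|S|+1)^K,\qquad h(S\setminus j)\ge h(S)/2. \tag{3.2}
$$

A *relation* on $S$ is an $f\in\mathcal A_S$ with $f(\theta)=0$. It gives a restriction $Ef(Y)=0$ that holds for every $G$. This is functional differencing (Bonhomme, 2012). Dimension counts are a known way to obtain such restrictions; see Dano, Honoré and Weidner (2025). Our tasks are to show that the relations determine the model, and to find the test length at which they first appear.

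### 3.3 The Indeterminacy of the Mastery Scales

**Proposition 1.** If $(\Theta,\ell)$ has $p$ coordinates, the Jacobian of $\phi_Q$ has rank at most $p-2K$ at every point.

*Proof.* The map $\psi(d)=(a_kd_k+c_k)_k$ preserves every $\mathcal P_a$. Replacing $\theta_j$ by $\theta_j\circ\psi$ and $\ell$ by $u\mapsto\ell(u\circ\psi^{-1})$ leaves $\mathsf T$ unchanged. At a generic point these substitutions move the $K$ means and $K$ variances freely. So the generic rank, which is also the maximal rank, is at most $p-2K$. ∎

Example 1 of Wu et al. (2026) has five items, two attributes and 21 parameters. Its reduced class probabilities are

$$
p^u_{ab}=\ell\{d_1^a(1-d_1)^{3-a}d_2^b(1-d_2)^{2-b}\},
$$

which are linear coordinates for $\ell$. The rank is therefore at most 17, whereas their proof uses rank 21. This invalidates their first step, though not necessarily their conclusions about the copula model. We do not use those conclusions.

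## 4 Main Identifiability Results

### 4.1 Main Theorems

Write $\binom m{\le K}=\sum_{i\le K}\binom mi$. Let $m$, and then $s$, be the least positive integers with

$$
2^m>2K\tbinom m{\le K}(m+1)^K,\qquad (s+1)^K>2^K(Km+1),
$$

and put $N_K=m+1+(2s+2)K$. For large $K$ we have $s=2$ and $K\log K\le m\le K\log K+3K\log\log K$, using $\binom m{\le K}\le(em/K)^K$. Hence

$$
N_K=K\log K+O(K\log\log K).
$$

**Definition 3.** Let $K\ge4$, $0<\gamma\le1$ and $\rho=\lceil K/\log^2K\rceil$. The matrix $Q$ is *$\gamma$-spread* if every row, every column and every $\rho\times\rho$ submatrix has a proportion at least $\gamma$ of ones.

The all-ones matrix is 1-spread. If $K\le J\le K^2$ and the entries are independent Bernoulli$(p)$ with $p>0$ fixed, then $Q$ is $p/2$-spread with probability tending to one. This follows from the Chernoff and union bounds.

For each $\gamma$ there is a constant $C_\gamma$ for which the following two theorems hold.

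**Theorem 1.** The PM-GDINA model is distribution-free identifiable, in the sense of Definition 2, if one of the following conditions holds:

(i) every attribute is required by at least $N_K$ items;

(ii) $Q$ is $\gamma$-spread and $J\ge K\log K+C_\gamma K\log\log K$.

**Theorem 2.** Let $Q$ be $\gamma$-spread and $J\le K\log K-C_\gamma K\log\log K$. Let $G$ have a density or, more generally, let $\ell$ be interior to the set of moment vectors. Then, for almost every $\Theta$, each $\Theta'$ in a neighborhood of $\Theta$ admits a $G'$ such that $(Q,\Theta',G')$ and $(Q,\Theta,G)$ have the same response distribution.

Applied to the all-ones matrix, Theorem 2 also shows that $N_K$ is optimal up to $O(K\log\log K)$.

Theorem 1 follows from a non-asymptotic criterion.

**Proposition 2.** The model is distribution-free identifiable if there are a set $S_0$ of items and positive integers $m,s$ such that

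- (C1) $2^m h(S_0)>2K\binom m{\le K}(|S_0|+m+1)^K$;
- (C2) $(s+1)^K>2^K(|S_0|+Km+1)$;
- (C3) every attribute is required by at least $N=m+1+(2s+2)K$ items outside $S_0$.

The proof has three steps. Step 1 finds subtests whose products reproduce all low-degree polynomials up to a common factor. These subtests take the place of pure items. Step 2 shows that any competitor arises from the true model by a polynomial change of variables. Step 3 shows that this change acts on each attribute separately.

### 4.2 Step 1: Subtests That Reproduce Low-Degree Polynomials

For a set $F$ of items, write $D_F=\prod_{j\in F}\partial/\partial x_j$. The next lemma is the basis of both theorems.

**Lemma 1.** Let $\mathcal F$ be a finite-dimensional subspace of $\mathbb R[d]\otimes\mathcal A_W$. Suppose that $\theta$ maximizes the dimension of $\mathcal F(\theta)=\{f(\theta):f\in\mathcal F\}$ over $\prod_{j\in W}\mathcal P_{q_j}$. Let $0\ne f\in\mathcal F$, and let $F\subseteq W$ be minimal with $b:=D_Ff(\theta)\ne0$. Then

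$$
b\,\mathcal P_{n(F)}\subseteq\mathcal F(\theta).
$$

*Proof.* Such an $F$ exists, because $f(\theta+\xi)=\sum_FD_Ff(\theta)\prod_{j\in F}\xi_j$ is a nonzero polynomial.

Choose $v_j\in\mathcal P_{q_j}$ for $j\in F$, and set $v_j=0$ otherwise. By minimality,

$$
f(\theta+\varepsilon v)=\varepsilon^{|F|}w,\qquad w=b\prod_{j\in F}v_j.
$$

So $w\in\mathcal F(\theta+\varepsilon v)$ for all $\varepsilon\ne0$.

Let $f_1(\theta),\dots,f_r(\theta)$ be a basis of $\mathcal F(\theta)$. If $w\notin\mathcal F(\theta)$, then $w$ and the $f_i(\theta+\varepsilon v)$ are linearly independent for small $\varepsilon$, which contradicts maximality. Finally, the products $\prod_{j\in F} v_j$ span $\mathcal P_{n(F)}$. ∎

We make $F$ large by forcing $f$ to vanish to high order, as in the method of multiplicities (Dvir et al., 2013). To divide the test, we use the standard rounding argument behind Beck and Fiala (1981).

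**Lemma 2.** Given finite sets $E_1,\dots,E_r$ and $\beta\in[0,1]$, there is a subset $R$ of their union with $\beta|E_i|\le|R\cap E_i|\le\beta|E_i|+r$ for all $i$.

*Proof.* The weights $w_j\in[0,1]$ with $\sum_{j\in E_i}w_j=\beta|E_i|$ for all $i$ form a nonempty polytope. A vertex has at most $r$ fractional coordinates. Round them up. ∎

Until the end of Section 4.4, assume (C1)–(C3) and fix a generic $(\Theta,\ell)$.

Let $E_k$ consist of $N$ items outside $S_0$ that require attribute $k$. Lemma 2, with $\beta=(2s+1)K/N$, gives a set $R$ disjoint from $S_0$ such that

$$
|R\cap E_k|\ge(2s+1)K,\qquad |E_k\setminus R|\ge m+1\quad\text{for all }k. \tag{4.1}
$$

**Lemma 3.** For every item $i$ there are a set $S$ disjoint from $R\cup\{i\}$, with $|S|\le|S_0|+Km$, and a nonzero polynomial $b$ with coefficients in $\mathbb Q(\Theta)$, such that

$$
b\,V^{K+1}\subseteq U_S.
$$

*Proof.* Choose $W_k\subseteq E_k\setminus(R\cup\{i\})$ of size $m$. Put $W=\bigcup_kW_k$, $S_1=S_0\setminus i$ and $S=S_1\cup W$.

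Let $\mathcal F=U_{S_1}\otimes\mathcal A_W$. By (3.2), $\dim\mathcal F\ge h(S_0)2^{|W|-1}$. Also $\mathcal F(\theta)=U_S$, which has maximal dimension because $\Theta$ is generic.

For every $k$ and every $H\subseteq W_k$ with $|H|\le K$, require that $D_Hf$ vanish once $\theta_j$ is substituted for $x_j$ for all $j\in W_k$. The result of this substitution lies in $U_{S_1\cup W_k}\otimes\mathcal A_{W\setminus W_k}$. So the number of linear conditions is at most

$$
K\tbinom m{\le K}(|S_0|+m+1)^K\,2^{|W|-m}.
$$

By (C1) there is a nonzero solution $f\in\mathcal F$, and it can be taken with coefficients in $\mathbb Q(\Theta)$.

If $|F\cap W_k|\le K$ for some $k$, the condition for $H=F\cap W_k$ gives $D_Ff(\theta)=0$. The set $F$ of Lemma 1 therefore has $n_k(F)\ge K+1$ for every $k$. ∎

### 4.3 Step 2: From the Response Distribution to a Change of Variables

Let $P=\phi_Q(\Theta,\ell)$, and let $Q'$ be the matrix of a competitor in Definition 2. Write $d'$ for its scores. Let $Z$ be the set of all complex solutions $(\Theta',\ell')$ of $\phi_{Q'}(\Theta',\ell')=P$. It contains the competitor.

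**Lemma 4.** (a) Generic parameters are dense in $Z$.

(b) Let $S$ be as in Lemma 3, and let $j$ be any item. At every point of $Z$, each relation of $\Theta$ on $S\cup\{j\}$ is also a relation of $\Theta'$.

*Proof.* (a) Let $\mathcal B$ be the polynomial ring over $\mathbb Q$ in the coordinates of $(\Theta',\ell')$. Let $\mathcal C$ be the subring generated by the components of $\phi_{Q'}$.

Evaluation at the competitor maps $\mathcal C$ onto $\mathbb Q[P]$. These are finitely generated domains of dimensions $\dim Q'$ and $\dim Q$. Since $\dim Q'\le\dim Q$, the map is an isomorphism.

Hence $\mathcal B\otimes_{\mathcal C}\mathbb Q(P)$ is a localization of $\mathcal B$. A nonzero $g\in\mathcal B$ is not a zero divisor in it, nor in its extension $\mathcal B\otimes_{\mathcal C}\mathbb C$, which defines $Z$. So $g$ vanishes identically on no component of $Z$. There are countably many $g$, and Baire's theorem gives (a).

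(b) The assertion is a closed condition on $\Theta'$, so by (a) we may assume that $(\Theta',\ell')$ is generic. Put $S'=S\cup\{j\}$.

By (4.1) we can assign $2s$ items of $R\setminus j$ to each attribute, each requiring that attribute, with no item used twice. Split them into sets $R_1$ and $R_2$, each with $s$ items per attribute.

Consider the bilinear form $\mathsf T(uv)$ on $\mathcal A_{R_1}\times\mathcal A_{R_2}$. If each item assigned to $k$ is specialized to $d_k$ and $G$ is uniform, its rank is $\dim V^s=(s+1)^K$. The rank at our generic parameter is at least as large. The form factors through the competitor's space $U'_{R_1}$, so

$$
\dim U'_{R_1}\ge(s+1)^K.
$$

The relations of $\Theta$ on $S'$ have a basis with coefficients in $\mathbb Q(\Theta_{S'})$. Let $f$ be a basis element, and suppose that $g=f(\theta')\ne0$. For every $u\in\mathcal A_{R_1}$,

$$
\ell'\big(g\,u(\theta')\big)=\mathsf T(fu)=\ell\big(f(\theta)u(\theta)\big)=0.
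$$

Since $\ell'(1)=1$, the moments of $\ell'$ satisfy at least $(s+1)^K$ independent affine equations over the field $\mathbb Q(\Theta',\Theta_{S'})$.

But these moments are algebraically independent over $\mathbb Q(\Theta')$. Adjoining the at most $2^K|S'|$ numbers $\Theta_{S'}$ lowers their transcendence degree by at most $2^K|S'|$. This contradicts (C2). ∎

Next we study the map $\theta_R=(\theta_j)_{j\in R}$. For a set $B$ of attributes, write $\partial_B=\prod_{k\in B}\partial/\partial d_k$.

**Lemma 5.** (a) There is a polynomial map $\Psi:\mathbb C^R\to\mathbb C^K$ with $\Psi(\theta_R(d))=d$.

(b) Take coefficients in an algebraically closed field $\mathbb F\supseteq\mathbb C$. For $y\in\mathbb F^R$, put

$$
\mathcal E=\sum_{j\in R}(\theta_j-y_j)\,\mathcal P_{\mathbf 1-q_j}\subseteq V^1.
$$

Then $p-p(\Psi(y))\in\mathcal E V^K$ for every $p\in V^{K+1}$.

*Proof.* Three facts hold over any such field.

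1. For nonempty $B$, the polynomials $\partial_{B\cap A_j}\theta_j$ with $j\in R$ and $A_j\cap B\ne\emptyset$ have no common zero.
2. The map $\theta_R$ is injective.
3. Its differential is injective at every point.

A counterexample to any of these is described by at most $2K$ numbers. It also singles out an attribute $k$: an element of $B$, a coordinate in which two points differ, or a nonzero coordinate of a tangent vector.

At least $2K+1$ items of $R$ require $k$. For each of them, the counterexample expresses one coefficient rationally in the other coefficients of that item and the $2K$ numbers. It is the coefficient of $\prod_{l\in B\cap A_j}d_l$ in the first case, and of $d_k$ in the other two. This contradicts algebraic independence.

(a) Suppose that $\theta_R$ stays bounded along an unbounded sequence in $\mathbb C^K$. Pass to a subsequence on which the coordinates in a nonempty set $B$ tend to infinity and the others converge. Dividing $\theta_j$ by $\prod_{k\in B\cap A_j}d_k$ and taking limits contradicts fact 1.

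So $\theta_R$ is proper, and hence a finite morphism. A finite injective morphism with injective differential is a closed embedding (Harris, 1992, Lecture 14). This gives $\Psi$.

(b) The graded ring $\mathcal R=\bigoplus_{i\ge0}V^iz^i$ is the homogeneous coordinate ring of the Segre variety $(\mathbb P^1)^K$. It is a normal affine semigroup ring, and such rings are Cohen–Macaulay (Hochster, 1972). Thus any $K+1$ linear forms with no common zero are a regular sequence. The Hilbert series of $\mathcal R$ is

$$
\sum_{i\ge0}(i+1)^Kt^i=\frac{\mathrm{Eul}_K(t)}{(1-t)^{K+1}},
$$

where the Eulerian polynomial $\mathrm{Eul}_K$ has degree $K-1$.

The form $z$ vanishes exactly at the points with an infinite coordinate. Consider a point whose set of infinite coordinates is $B\neq\emptyset$. For $g\in V^1$, the form $gz$ vanishes there if and only if $\partial_Bg$ vanishes at the finite coordinates. If $A_j$ meets $B$, then

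$$
g=(\theta_j-y_j)\prod_{k\in B\setminus A_j}d_k
$$

lies in $\mathcal E$ and has $\partial_Bg=\partial_{B\cap A_j}\theta_j$. By fact 1, $\mathcal Ez$ has no common zero on $\{z=0\}$.

That set has dimension $K-1$. So for general $e_1,\dots,e_K\in\mathcal E$, the forms $e_1z,\dots,e_Kz,z$ have no common zero and are a regular sequence. Their quotient has Hilbert series $\mathrm{Eul}_K$, and so vanishes in degrees $K$ and above.

Multiplication by $z$ on $\mathcal R/(e_1z,\dots,e_Kz)$ is therefore bijective from degree $i$ to degree $i+1$ whenever $i\ge K-1$. Passing to the direct limit gives

$$
V^i\Big/\sum_a e_aV^{i-1}\;\cong\;\mathbb F[d]/(e_1,\dots,e_K),\qquad i=K,\,K+1. \tag{4.2}
$$

By (a), $p-p(\Psi(y))=\sum_{j\in R}(\theta_j-y_j)g_j$ for some polynomials $g_j$. By (4.2) with $i=K$, we may replace each $g_j$ by an element of $V^K$, modulo $(e_1,\dots,e_K)$. The resulting error lies in that ideal and in $V^{K+1}$. By (4.2) with $i=K+1$, it lies in $\mathcal EV^K$. ∎

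Now fix any point of $Z$, and define the polynomial map

$$
\psi(d')=\Psi\big(\theta'_R(d')\big).
$$

Fix an item $i$, and take $S$ and $b$ from Lemma 3. For $p\in V^{K+1}$, choose $f_p\in\mathcal A_S$ with $f_p(\theta)=bp$, and put $\Lambda(p)=f_p(\theta')\in\mathbb C[d']$. By Lemma 4(b), $\Lambda$ is well defined and linear. Also

$$
\ell'(\Lambda(p))=\mathsf T(f_p)=\ell(bp).
$$

By genericity, $\ell$ does not vanish on any nonzero element of $\mathcal P_n$ with coefficients in $\mathbb Q(\Theta)$. In particular, $\Lambda(1)\ne0$.

If $j\notin S$ and both $p$ and $\theta_jp$ lie in $V^{K+1}$, then $x_jf_p-f_{\theta_jp}$ is a relation. Lemma 4(b) gives

$$
\Lambda(\theta_jp)=\theta'_j\,\Lambda(p). \tag{4.3}
$$

Let $\mathbb F$ be an algebraic closure of $\mathbb C(d')$, extend $\Lambda$ linearly over $\mathbb F$, and take $y=\theta'_R$. By (4.3), $\Lambda$ vanishes on $\mathcal EV^K$. Lemma 5(b) then gives $\Lambda(p)=\Lambda(1)\,p(\psi)$, and hence

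$$
\ell(bp)=\ell'\big(\Lambda(1)\,p(\psi)\big)\quad\text{for all }p\in V^{K+1}. \tag{4.4}
$$

Taking $j=i$ and $p=1$ in (4.3) gives $\theta'_i=\theta_i(\psi)$. The map $\psi$ does not depend on $i$, so

$$
\theta'_j=\theta_j\circ\psi\quad\text{for every item }j. \tag{4.5}
$$

### 4.4 Step 3: Identification of the Attributes and the $Q$-Matrix

Equation (4.4) has two consequences at every point of $Z$.

First, $p(\psi)\ne0$ for every nonzero $p\in V^{K+1}$ with coefficients in $\mathbb Q(\Theta)$, because $\ell(bp)\ne0$.

Second, $1,\psi_1,\dots,\psi_K$ are linearly independent. To see this, put $d_0=1$ and consider the matrix $(\ell(b\,d_kd_l))_{0\le k,l\le K}$. Its determinant is a homogeneous polynomial in $\ell$ with coefficients in $\mathbb Q(\Theta)$. It is not identically zero, since the $b\,d_kd_l$ with $k\le l$ are linearly independent. By homogeneity it remains nonzero after setting $\ell(1)=1$, so it is nonzero at our generic $\ell$. By (4.4), a linear dependence among $1,\psi_1,\dots,\psi_K$ would make the matrix singular.

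Now fix a variable $d'_l$. Write $\deg_l$ for the degree in that variable, and let $B=\{k:\deg_l\psi_k\ge1\}$. Expand $\theta_j$ in the variables indexed by $B\cap A_j$. The coefficient of their full product is $\partial_{B\cap A_j}\theta_j$. After substituting $\psi$, this coefficient is free of $d'_l$, and it is nonzero by the first consequence. So (4.5) gives

$$
\sum_{k\in A_j}\deg_l\psi_k=\deg_l\theta'_j\le q'_{jl}\le1. \tag{4.6}
$$

Suppose that $\psi_k$ involves two variables $d'_l$ and $d'_{l'}$, and take two items that require $k$. By (4.6), both items require $l$ and $l'$ in $Q'$, and both depend on these variables only through $\psi_k$. Their $2\times2$ Jacobian determinant in $(d'_l,d'_{l'})$ therefore vanishes. At $d'=0$ this is an algebraic relation among four distinct coefficients of $\Theta'$, which is impossible at a generic point of $Z$.

Thus, for all $k$ and $l\ne l'$,

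$$
\frac{\partial\psi_k}{\partial d'_l}\cdot\frac{\partial\psi_k}{\partial d'_{l'}}=0
$$

at generic points of $Z$. Since $\psi=\Psi(\theta'_R)$, this is a closed condition on $\Theta'$. By Lemma 4(a) it holds throughout $Z$.

Together with (4.6) and linear independence, it follows that at every point of $Z$

$$
\psi_k=a_kd'_{\pi(k)}+c_k,
$$

where $a_k\ne0$ and $\pi$ is injective.

At a generic point, $\deg_l\theta'_j=q'_{jl}$. Because $Q'$ has no zero column, (4.6) shows that $\pi$ is onto. Hence $K'=K$, and $Q'$ has as many ones as $Q$.

At the given competitor, $\pi$ is then a bijection, and (4.6) gives $q_{jk}\le q'_{j,\pi(k)}$. Equality must hold throughout, and (4.5) becomes (3.1). This proves Proposition 2. ∎

### 4.5 The Threshold for the Test Length

Lemma 1 also limits the number of relations.

**Lemma 6.** For every subspace $\mathcal F\subseteq\mathcal A_S$ and every integer $\rho\ge1$,

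$$
\max_\Theta\dim\mathcal F(\theta)\ \ge\ \min\left\{\frac{\dim\mathcal F}{(|S|+1)^\rho},\ \min_{F\subseteq S,\ |F|=\rho}\dim\mathcal P_{n(F)}\right\},
$$

where a minimum over the empty set is infinite.

*Proof.* Let $\theta$ attain the maximum $r$, and suppose that $\dim\mathcal F>(|S|+1)^\rho r$.

Let $\theta+\mathbf 1_H$ be obtained by adding 1 to each $\theta_j$ with $j\in H$. The equation $f(\theta+\mathbf 1_H)=0$ imposes at most $r$ linear conditions on $\mathcal F$. Hence some nonzero $f\in\mathcal F$ satisfies it for all $H$ with $|H|<\rho$.

By inclusion–exclusion, $D_Hf(\theta)=0$ for these $H$. So the set $F$ of Lemma 1 has at least $\rho$ elements, and $r\ge\dim\mathcal P_{n(F)}$. ∎

Let $Q$ be $\gamma$-spread, and let $F$ consist of $\rho$ items. Fewer than $\rho$ attributes can have $n_k(F)<\gamma\rho$. So even after deleting a set $L$ of $O_\gamma(K/\log K)$ columns,

$$
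\log\dim\mathcal P_{n(F)}\ge(K-|L|-\rho)\log(\gamma\rho)\ge K\log K-2K\log\log K-O_\gamma(K). \tag{4.7}
$$

*Proof of Theorem 1.* Part (i) is Proposition 2 with $S_0=\emptyset$.

For (ii), bounded values of $K$ follow from (i) after enlarging $C_\gamma$, since each column has at least $\gamma J$ ones. So let $K$ be large. Put $m=\lceil4K\log\log K\rceil$, $s=2$ and $N=m+1+6K$.

Apply Lemma 2 to the $K$ column supports and the whole test, with $\beta=N/(\gamma J)\le 1$. It gives a set of at most $N/\gamma+K+1$ items in which each attribute is required at least $N$ times. If $C_\gamma$ is large enough, we can choose $S_0$ outside this set with $|S_0|=\lceil K\log K\rceil$. Then (C2) and (C3) hold.

Lemma 6 with $\mathcal F=\mathcal A_{S_0}$, together with (4.7), gives

$$
m+\log h(S_0)\ge K\log K+2K\log\log K-O_\gamma(K).
$$

The logarithm of the right side of (C1) is at most $K\log K+K\log\log K+O(K\log\log\log K)$. So (C1) holds as well. ∎

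For Theorem 2 we must show that there are no relations at all. Specializing the items to monomials cannot reach the threshold. It requires rows with distinct subset sums, and the coin-weighing bound of Erdős and Rényi (1963) then limits $J$ to $(\tfrac12+o(1))K\log K$. Instead we use a few attributes to interpolate between many choices of item parameters.

*Proof of Theorem 2.* For bounded $K$, the range of $J$ is empty once $C_\gamma$ is large. So let $K$ be large and $C_\gamma\ge3$. Put

$$
w=\lceil2K/\log K\rceil,\qquad M=J(J+1)^\rho .
$$

Then $M\le2^w$.

Select each attribute independently with probability $2w/(\gamma K)$. A given item requires fewer than $w$ selected attributes with probability at most $e^{-w/4}$. More than $4w/\gamma$ attributes are selected with probability at most $1/2$. So there is a set $L$ of at most $4w/\gamma$ attributes with $|A_j\cap L|\ge w$ for all $j$.

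Delete the columns in $L$. By (4.7), the second term in Lemma 6 is at least $2^J$ for the reduced matrix. Thus every subspace $\mathcal F\subseteq\mathcal A_{\{1,\dots,J\}}$ admits reduced item parameters whose relations in $\mathcal F$ have dimension at most $\{1-(J+1)^{-\rho}\}\dim\mathcal F$.

Iterating gives reduced parameters $\Theta^{(1)},\dots,\Theta^{(M)}$ whose common relations have dimension at most $2^Je^{-J}<1$.

The multi-affine polynomials in the variables $A_j\cap L$ form a space of dimension at least $M$. At general points $u_1,\dots,u_M\in\mathbb R^L$, they therefore interpolate arbitrary values, for every $j$. So there are $\theta_j\in\mathcal P_{q_j}$ with $\theta_j(u_i,\cdot)=\theta_j^{(i)}$ for all $i$.

A relation of this $\Theta$ is a relation of every $\Theta^{(i)}$, and so is zero. Hence almost every $\Theta$ has no nonzero relation.

The last step is a moment version of the perturbation argument of Cui and Xu (2026). When there is no relation, the linear map

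$$
\ell\longmapsto\Big(\ell\big(\textstyle\prod_{j\in S}\theta_j\big)\Big)_{S\subseteq\{1,\dots,J\}}
$$

from the dual of $\mathcal P_n$ to $\mathbb R^{2^J}$ is onto. For $\Theta'$ near $\Theta$, some $\ell'$ near $\ell$ therefore gives the same values. The equation for $S=\emptyset$ says that $\ell'(1)=1$. Since $\ell$ is interior, $\ell'$ is the moment vector of some $G'$.

Finally, a distribution with a density has an interior moment vector. Otherwise a supporting hyperplane would give a nonzero polynomial that is nonnegative on the cube and has mean zero. ∎

## 5 Applications

### 5.1 The Gaussian Copula Model

In the copula model, $d_k=\Phi(z_k)$ with $z\sim N(\mu,\Sigma)$ and $\Sigma$ positive definite, and each $\theta_j$ is nondecreasing on the cube. Its moment vectors form a low-dimensional family. As Wu et al. (2026) point out, such a family could lie inside an exceptional null set. The next lemma excludes this.

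**Lemma 7.** For almost every $(\mu,\Sigma)$, the moments $m_a=E\,d^a$ with $0\ne a\le n$ are algebraically independent over $\mathbb Q$.

*Proof.* The $m_a$ are analytic in $(\mu,\Sigma)$, so it suffices to show that they satisfy no polynomial identity. Put $\mu=-\tau\mathbf 1$ and let $\tau\to\infty$. Laplace's method gives

$$
-2\tau^{-2}\ln m_a\ \longrightarrow\ \kappa_a=\min_w\Big\{(w+\mathbf 1)^T\Sigma^{-1}(w+\mathbf 1)+\sum_ka_k\min(w_k,0)^2\Big\}.
$$

For $\Sigma$ near the identity, the minimizer has negative coordinates. With $A$ the support of $a$, this gives

$$
\kappa_a=\mathbf 1^T\big\{\Sigma_{AA}+\operatorname{diag}(1/a_k)_{k\in A}\big\}^{-1}\mathbf 1 .
$$

The denominators of these rational functions of $\Sigma$ are translated symmetric determinants. They are irreducible and pairwise non-proportional, and the numerators are nonzero and of lower degree. So the $\kappa_a$ are linearly independent functions.

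Choose $\Sigma$ near the identity at which their values are linearly independent over $\mathbb Q$. Distinct monomials in the $m_a$ then decay at distinct exponential rates, so no identity can hold. ∎

The copula also fixes the scales. Let $\mathcal G$ be the family of laws of $(a_k\Phi(z_k)+c_k)_k$ with all $a_k>0$. It has $\nu=K(K+7)/2$ parameters. Negative $a_k$ give no new laws, since $1-\Phi(z)=\Phi(-z)$.

**Lemma 8.** A member of $\mathcal G$ is determined by the moments $E\,d_k^i$ with $i\le4$ and $E\,d_kd_l$.

*Proof.* We count sign changes, in the manner of Karlin and Studden (1966). Write two marginals as $g_1(X)$ and $g_2(X)$, with $X$ standard normal and $g_i(x)=a_i\Phi(\mu_i+\sigma_ix)+c_i$. Suppose that $g_1\ne g_2$.

Since $\ln(g_1'/g_2')$ is a polynomial of degree at most two, $g_1-g_2$ has at most three zeros. Let $x_1,\dots,x_r$ be its sign changes, and choose a polynomial $H$ with $H'(y)=\prod_i\{y-g_1(x_i)\}$.

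Both $g_i$ are increasing, so $H(g_1(x))-H(g_2(x))$ has constant sign and is nonzero almost everywhere. As $\deg H\le4$, one of the first four moments differs.

Given the marginals, $E\,d_kd_l$ is strictly increasing in the Gaussian correlation. Indeed, Gaussian integration by parts shows that its derivative is the mean of the product of the two positive derivatives. ∎

**Corollary 1.** Let $Q$ satisfy (i) or (ii) of Theorem 1. For almost every $(\Theta,\mu,\Sigma)$ in the Gaussian copula PM-GDINA model, the following hold.

(a) The conclusion of Definition 2 holds, whatever the competitor's mastery distribution.

(b) Suppose also that every attribute is required by at least $2K^2+14K+4$ items. Then any competitor in Definition 2 that is itself a Gaussian copula model equals $(Q,\Theta,\mu,\Sigma)$ up to relabeling.

*Proof.* Part (a) follows from Lemma 7 and Theorem 1.

For (b), fix $G$. By (a), the law $\tilde G\in\mathcal G$ of $\psi(d')$ agrees with $G$ on all subset products of the $\theta_j$.

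If $\tilde G\ne G$, then $\delta=E_G-E_{\tilde G}$ is nonzero on one of the monomials in Lemma 8. Each attribute has at least $4(\nu+1)$ items. So there are disjoint item sets $F_0,\dots,F_\nu$ such that this monomial lies in every $\mathcal P_{n(F_i)}$. The equations

$$
\delta\Big(\prod_{j\in F_i}\theta_j\Big)=0,\qquad i=0,\dots,\nu,
$$

are nontrivial polynomial equations in disjoint blocks of item parameters.

At any zero of a nonzero polynomial, some derivative, possibly of order zero, vanishes and has nonzero gradient. Hence the solutions $(\tilde G,\Theta)$ lie in finitely many manifolds of codimension $\nu+1$. Their projection to the space of $\Theta$ is null.

By Fubini's theorem, $\tilde G=G$ for almost every parameter. Comparing supports shows that each $\psi_k$ is the identity or the reflection of $[0,1]$, and monotonicity excludes the reflection. ∎

### 5.2 Pure Items and Examples of Real $Q$-Matrices

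When pure items are available, a direct argument gives identifiability at every parameter value. It therefore also covers the PM-DINA and additive submodels.

**Proposition 3.** Let $Q$ be known, and require pure items to have positive slopes.

(a) If each attribute has three pure items and $G$ has a density, then $\Theta$ is determined up to (3.1).

(b) If each attribute has four pure items, the Gaussian copula model is globally identifiable.

*Proof.* Standardize each score to mean 0 and variance 1. Pure items $i\ne j$ for the same attribute then have $\operatorname{Cov}(Y_i,Y_j)=\beta_i\beta_j>0$, where $\beta_i$ is the standardized slope. In particular, any competitor also has positive variances.

Three such covariances determine the slopes. The statistic $(Y_i-EY_i)/\beta_i$ has conditional mean $d_k$. Products of these statistics determine all standardized moments of degree at most 3 in each score. For any other item $j$, they also determine $E(\theta_jd^\alpha)$ for $\alpha\in\{0,1\}^K$. The Gram matrix of the $d^\alpha$ is positive definite, so $\theta_j$ is determined, as in Step 3 of Wu et al. (2026). This proves (a).

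With four pure items, Lemma 8 determines the law of the standardized scores. The endpoints of its support recover the original scales, and hence $(\Theta,\mu,\Sigma)$. ∎

Consider the two $Q$-matrices tabulated by Wu et al. (2026). In the ECPE grammar test, the following items are pure:

- items 10, 13, 14 and 25, for morphosyntactic form;
- items 2, 8, 23 and 24, for cohesive form;
- items 4, 5, 6 and 9, for lexical form.

By Proposition 3, its Gaussian copula model is globally identifiable. The fraction subtraction test has too few items per attribute for our results to apply.

## 6 Discussion

For generic saturated items and sufficiently long tests, the attributes of a PM-CDM are determined by the responses. The true $Q$-matrix is the unique explanation of least model dimension, and each mastery score is defined up to an affine change of scale. No copula or pure item is needed.

For well-spread designs, the transition occurs at $K\log_2K$ items. Below it, the copula-free model has the full dimension $2^J-1$, so exact recovery of the item parameters must rest on further assumptions.

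Several limitations remain.

- Theorem 1 is generic within the saturated model, so it does not cover the PM-DINA or additive submodels. Additive items with an all-ones $Q$ do admit rotations.
- The bounds are sharp in their leading term but conservative for small $K$. For example, $N_2=71$.
- Sparse matrices may need far fewer than $N_K$ items per attribute, as Proposition 3 suggests. We have not found their threshold.
- A finite test cannot determine an unrestricted $G$. Once the scales are fixed, it determines the means of the polynomials in $U_{\{1,\dots,J\}}$. We do not know whether these include all low-order moments at the threshold length. If they do, the quadratic requirement in Corollary 1(b) can be dropped.

## References

Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics* 37, 3099–3132.

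Beck, J. and Fiala, T. (1981). "Integer-making" theorems. *Discrete Applied Mathematics* 3, 1–8.

Bonhomme, S. (2012). Functional differencing. *Econometrica* 80, 1337–1385.

Cui, C. and Xu, G. (2026). Identifiability of latent variable models with flexible latent distributions. arXiv:2611.23052.

Dano, K., Honoré, B. E. and Weidner, M. (2025). Binary choice logit models with general fixed effects for panel and network data. arXiv:2508.11556.

de la Torre, J. (2011). The generalized DINA model framework. *Psychometrika* 76, 179–199.

Dvir, Z., Kopparty, S., Saraf, S. and Sudan, M. (2013). Extensions to the method of multiplicities, with applications to Kakeya sets and mergers. *SIAM Journal on Computing* 42, 2305–2328.

Erdős, P. and Rényi, A. (1963). On two problems of information theory. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences* 8, 229–243.

Gu, Y. and Xu, G. (2021). Sufficient and necessary conditions for the identifiability of the Q-matrix. *Statistica Sinica* 31, 449–472.

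Harris, J. (1992). *Algebraic Geometry: A First Course*. Springer.

Hochster, M. (1972). Rings of invariants of tori, Cohen–Macaulay rings generated by monomials, and polytopes. *Annals of Mathematics* 96, 318–337.

Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems*. Interscience.

Lee, S. and Gu, Y. (2025). On theoretical identifiability of discrete latent causal graphical models. arXiv:2505.18410.

Lin, M. and Xu, G. (2026). Characterizing identifiability in Boolean factor models. arXiv:2610.02682.

Shang, Z., Erosheva, E. A. and Xu, G. (2021). Partial-mastery cognitive diagnosis models. *Annals of Applied Statistics* 15, 1529–1555.

Wu, J., Martinková, P. and Erosheva, E. (2026). Identifiability of partial-mastery cognitive diagnostic models. arXiv:2607.16593.

Xu, G. (2017). Identifiability of restricted latent class models with binary responses. *Annals of Statistics* 45, 675–707.
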